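\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\let\eps\varepsilon
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\E}{E}
\DeclareMathOperator{\envy}{envy}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{Almost Envy-Freeness on Every Interval\\ for Additive Mixed Manna with Unequal Entitlements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequence of $m$ indivisible goods and chores, known in advance, is to be divided among $n$ agents with additive valuations and unequal entitlements. We ask for one allocation that is almost envy-free on every interval of the sequence. Let $\rho$ be the ratio of the largest entitlement to the smallest. We give a randomized polynomial-time algorithm whose output is weighted envy-free up to $O(\log^4(mn)+\sqrt{\min(n,\rho)}\log^2(mn))$ transfers on all intervals. For equal entitlements, it is envy-free up to $O(\log^4(mn))$ items on all intervals. The earlier general bounds that we know of are polynomial in $n$ or $m$, even for prefixes.

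Our bound is optimal up to polylogarithmic factors: $\Omega(\sqrt{\min(n,\rho)})$ transfers can be necessary even if fairness is required only on disjoint categories and on their union. We also show that no constant suffices even when $\rho$ is arbitrarily close to $1$, and that deterministic ordinal algorithms need $\Omega(\sqrt n)$ transfers even for equal entitlements.
\end{abstract}

\section{Introduction}

In discrete fair division, $m$ indivisible items are distributed among $n$ agents. The items may be \emph{mixed manna}, so that an agent likes some and dislikes others, and the agents may have \emph{unequal entitlements}. An agent envies another if, per unit of entitlement, she prefers the other's bundle to her own. Envy cannot always be avoided, so one asks that it vanish after removing one item (WEF1) or after transferring one item between the two bundles (WEF1T).

These notions judge only the allocation as a whole, but agents often judge its parts too. Suppose a hospital assigns a year of shifts to full-time and part-time staff. A schedule that is fair over the year will still be resented if it is very unfair in December. Conversely, a schedule that is almost fair in each week may favor the same person in all of them.

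Garg and Sharma \cite{gs} met this tension with two parts, the goods and the chores. They showed that WEF1 allocations of the two parts combine into a WEF1T allocation. They also showed that a WEF1 allocation of one part need not extend to a WEF1 allocation of the whole, and that ordinal information is not enough for WEF1. Their existence question for WEF1 has since been answered positively \cite{teh,lltz}. We study the composition problem that their results expose. With $d$ parts, independent allocation only bounds the overall envy by $d$ transfers. \emph{How fair can a single allocation be on many parts and on the whole?}

We treat a strong form of this question. The items are arranged in a sequence, and we require weighted envy-freeness up to $k$ transfers (WEF$k$T) on \emph{every interval}. Intervals include each day, each prefix, and each sliding window of a schedule. After reordering the items, they also include all sets of any given hierarchy of categories.

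\subsection{Our Results}

Throughout, valuations are additive and the whole instance is known in advance. Let $\rho$ be the ratio of the largest entitlement to the smallest. We show that the best possible $k$ is $\sqrt{\min(n,\rho)}$, up to factors polylogarithmic in $mn$.

In Section~\ref{sec:upper}, we give a randomized polynomial-time algorithm for mixed manna whose output is WEF$k$T on every interval, where
\[ k=O\Big(\log^4(mn)+\sqrt{\min(n,\rho)}\,\log^2(mn)\Big) \]
(Theorem~\ref{thm:main}). So $k$ is polylogarithmic whenever $\rho$ is. For equal entitlements, removals can replace transfers, and we get envy-freeness up to $O(\log^4(mn))$ items on every interval.

In Section~\ref{sec:lower}, we prove three lower bounds. They use only goods, and they require fairness only on the categories of a partition and on the set of all items.
\begin{enumerate}
\item $k=\Omega(\sqrt{\min(n,\rho)})$ is necessary, already with $m\le n^3$ (Theorem~\ref{thm:lower}).
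\item For every $\eps>0$, no constant $k$ works for all instances with $\rho\le1+\eps$ (Theorem~\ref{thm:near}).
\item Deterministic algorithms that see only the agents' rankings of the items need $k=\Omega(\sqrt n)$, even with equal entitlements and $m\le n^3$ (Theorem~\ref{thm:ordinal}).
\end{enumerate}

A standard way to meet many fairness constraints is to make all bundles look almost equal to every agent. This is a discrepancy problem, and it can cost $\Omega(\sqrt n)$ items. We avoid that cost by first tilting the agents' fractional shares with a proper scoring rule. The tilt gives agent $i$ a surplus over agent $j$ that is proportional to a measure $\Gamma$ of their disagreement. We then round so that the error in $i$'s value for $j$'s bundle grows only like $\sqrt\Gamma$. Thus a pair of agents has either a small error or enough surplus to pay for it. The main work is to design one scoring rule that does this on all intervals, including those dominated by a few large items.

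\subsection{Related Work}

WEF1 was introduced in \cite{cisz}, and its transfer version is the notion WEF$(1,1)$ of \cite{css}. Table~\ref{tab} lists the guarantees closest to ours.

\begin{table}[htb]
\centering\footnotesize
\caption{Guarantees for additive valuations. $M$ is the set of all items, and $\widetilde O$ hides factors polylogarithmic in $mn$.}
\label{tab}
\vspace{0.5em}
\begin{tabular}{llllll}
\toprule
guarantee & holds on & items & entitlements & restriction & source\\
\midrule
WEF1 & $M$ & mixed & any & -- & \cite{teh,lltz}\\
WEF1; WEF1T & goods, chores; $M$ & mixed & any & -- & \cite{gs}\\
EF1; PROP1 & each day; $M$ & goods & equal & -- & \cite{ces}\\
EF1 & prefixes & goods & equal & $n=2$ & \cite{hppz}\\
EF1 & a laminar family & goods & equal & $n=2$ & \cite{ces}\\
EF$\lceil q/2\rceil$ & prefixes & mixed & equal & $q$ item types & \cite{clt}\\
envy $O(\sqrt n\log(mn))$ & prefixes & goods & equal & values in $[0,1]$ & \cite{als,dang}\\
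\midrule
EF$k$, $k=O(\log^4(mn))$ & all intervals & mixed & equal & -- & here\\
WEF$k$T, $k=\widetilde O(\sqrt{\min(n,\rho)})$ & all intervals & mixed & any & -- & here\\
\bottomrule
\end{tabular}
\end{table}

Fairness on the prefixes of a known sequence is studied under the name \emph{temporal fair division} \cite{elkind,ces,clt,chen}. He et al.\ \cite{hppz} showed that EF1 on all prefixes can be impossible for three agents. Cookson, Ebadian, and Shah \cite{ces} added fairness within each day and proposed the extension to laminar families. Online algorithms also give guarantees on prefixes, with envy polynomial in $m$ \cite{bkpp} or in $n$ \cite{als,dang}. Our algorithm is not online.

We borrow several ideas. Manurangsi and Suksompong \cite{ms} used discrepancy to bound envy among groups. Like them, we treat the largest items by counting and use Hadamard matrices for a lower bound. Sharing a resource according to relative scores goes back to Kilgour and Gerchak \cite{kg}, and Freeman et al.\ \cite{fwvp} connected it to fair division. Our scoring rule is assembled from spherical scores \cite{gr}. Our rounding combines bit-by-bit rounding \cite{lsv} with the Gram--Schmidt walk \cite{bdgl}, with identity coordinates appended as in \cite{hssz}.

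\section{Preliminaries}

We write $[t]=\{1,\dots,t\}$, and $\|\cdot\|$ is the Euclidean norm. All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\subsection{Fair Division Instances}

The agents are $[n]$, where $n\ge2$, and the items are $M=[m]$. Agent $i$ has an entitlement $w_i>0$ and a value $v_i(g)\in\R$ for each item $g$. We identify a vector $u\in\R^m$ with the additive function $u(S)=\sum_{g\in S}u(g)$. Let $\rho=\max_iw_i/\min_iw_i$. Running times refer to rational inputs.

An \emph{allocation} $A=(A_1,\dots,A_n)$ is a partition of $M$. A \emph{fractional allocation} is a nonnegative matrix $x$ with $\sum_jx_{j,g}=1$ for each item $g$, and $x_j$ denotes its $j$th row. An \emph{interval} is a nonempty set of consecutive items.

\subsection{Fairness}

Given an allocation $A$, the envy of $i$ towards $j$ on a set $S\subseteq M$ is
\[ \envy_{i,j}(S)=\frac{v_i(A_j\cap S)}{w_j}-\frac{v_i(A_i\cap S)}{w_i}. \]

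\begin{definition}
$A$ is \emph{WEF$k$T on $S$} if, for all $i\ne j$, we can make $\envy_{i,j}(S)\le0$ by choosing at most $k$ items of $(A_i\cup A_j)\cap S$ and moving each of them to the other of the two bundles. It is \emph{WEF$k$ on $S$} if we can do so by deleting at most $k$ such items. For equal entitlements we write EF$k$T and EF$k$.
\end{definition}

For $k=1$ and $S=M$, these are WEF1T and WEF1. WEF$k$ implies WEF$k$T. If $A$ is WEF$k$T on $S$, then
\begin{equation}\label{eq:additive}
\envy_{i,j}(S)\le k\Big(\frac1{w_i}+\frac1{w_j}\Big)\max_{g\in S}|v_i(g)|.
\end{equation}

\subsection{Rounding}

\begin{theorem}[Gram--Schmidt walk \cite{bdgl}]\label{thm:gs}
Given vectors $p_1,\dots,p_s$ of norm at most $1$, one can sample in polynomial time signs $\xi_1,\dots,\xi_s\in\{\pm1\}$ such that $\E\exp\ip{\theta}{\sum_l\xi_lp_l}\le\exp(20\|\theta\|^2)$ for every vector $\theta$.
\end{theorem}

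The next lemma balances prescribed vectors while keeping the concentration that independent rounding would give.

\begin{lemma}\label{lem:round}
Let $x$ be a fractional allocation whose entries are multiples of $2^{-H}$. For each agent $j$ and item $g$, let $y_{j,g}$ be a vector of norm at most $Y$. In time polynomial in the input size and $H$, one can sample an allocation $A$ with the following property. Fix an agent $j$, a number $\lambda\ge1$, and a vector $u\in\R^m$ written as $u(g)=\ip{a}{y_{j,g}}+b(g)$. Then with probability at least $1-4e^{-\lambda}$,
\[ |u(A_j)-\ip u{x_j}|=O\Big(\sqrt\lambda\,Y\|a\|+\sqrt{\lambda\textstyle\sum_gx_{j,g}b(g)^2}+\lambda\|b\|_\infty\Big). \]
\end{lemma}
\begin{proof}
Scale so that $Y=1$, and place the vectors of different agents in orthogonal spaces. Let $x^{(H)}=x$. For $t=H,\dots,1$, we turn $x^{(t)}$, whose entries are multiples of $2^{-t}$, into $x^{(t-1)}$.

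For each item $g$, an even number of the entries $x^{(t)}_{j,g}$ are odd multiples of $2^{-t}$. Pair them up. To the pair $(j,g),(j',g)$, associate the vector $y_{j,g}-y_{j',g}$, extended by a $1$ in a new coordinate private to this pair. These vectors have norm at most $\sqrt3$, so Theorem~\ref{thm:gs} applies with $60$ in place of $20$. If a pair gets sign $\xi$, add $\xi2^{-t}$ to its first entry and subtract $\xi2^{-t}$ from its second. This gives a fractional allocation $x^{(t-1)}$. Finally, $x^{(0)}$ is integral and defines $A$. Let $\eta=x_j^{(0)}-x_j$.

Applying the bound on the moment generating function in each step gives, for every $a$,
\[ \E\exp\Big(\sum_g\eta(g)\ip a{y_{j,g}}\Big)\le\exp\Big(60\|a\|^2\sum_{t\ge1}4^{-t}\Big)=\exp(20\|a\|^2). \]
An entry that changes in step $t$ is at least $2^{-t}$. So the private coordinates give, for every $b$,
\[ \E\big[\exp\ip b{x_j^{(t-1)}}\mid x^{(t)}\big]\le\exp\ip{b+60\cdot2^{-t}b^2}{x_j^{(t)}}, \]
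where the square is taken coordinatewise. Suppose $\|b\|_\infty\le1/240$. Define $b_0=b$ and $b_t=b_{t-1}+60\cdot2^{-t}b_{t-1}^2$. By induction, $b\le b_t\le b+240(1-2^{-t})b^2$ and $|b_t|\le2|b|$ coordinatewise. Iterating the last display for $t=1,\dots,H$ yields
\[ \E\exp\ip b\eta\le\exp\Big(240\sum_gx_{j,g}b(g)^2\Big). \]
Apply Markov's inequality to suitable multiples of $\pm a$ and $\pm b$. This gives four tail bounds, each failing with probability at most $e^{-\lambda}$, and together they prove the claim.
\end{proof}

\section{WEF$k$T on Every Interval}\label{sec:upper}

We first reduce fairness on an interval to a few linear inequalities. We then satisfy these inequalities by two methods, one for $\rho>n$ and one for $\rho\le n$.

Scale the entitlements so that $\sum_iw_i=1$. Append items of value zero until $m$ is a power of two. Then replace every zero value by a small positive number. This is harmless: there are finitely many possible envy expressions, and the positive ones stay positive if the number is small enough. For rational inputs, polynomially many bits suffice. So all values are now nonzero.

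Let $\sigma_j(g)\in\{\pm1\}$ be the sign of $v_j(g)$. \emph{Agent $j$'s order} lists the items by decreasing $|v_j(g)|$, with ties broken by index. Let $L=\lceil\log_2(2mn)\rceil$. The \emph{dyadic intervals} are those obtained from $M$ by repeated halving. They form a binary tree with at most $L$ levels. For a sufficiently large absolute constant $C$, set
\begin{equation}\label{eq:c}
c=\Big\lceil C\big(L^4+\sqrt{\min(n,\rho)}\,L^2\big)\Big\rceil.
\end{equation}
We will achieve $k=5c$. Every allocation is WEF$m$ on every set, so we assume $c<m$.

\subsection{Reduction to Capped Valuations}

A \emph{test} is a triple $(i,j,J)$, where $i\ne j$ are agents and $J$ is an interval. It determines the following objects.
\begin{itemize}
\item $K=\lceil c/\min(w_i,w_j)\rceil$. Thus $1/w_h\le K/c$ for $h\in\{i,j\}$.
\item $T$ consists of the first $\min(K,|J|)$ items of $J$ in $i$'s order. The sets $T^+$ and $T^-$ contain the items of $T$ that $i$ values positively and negatively, and $\tau=\min_{g\in T}|v_i(g)|$.
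\item The \emph{capped valuation} is $u(g)=\sigma_i(g)\min(|v_i(g)|,\tau)$ for $g\in J$, and $u(g)=0$ for $g\notin J$.
\end{itemize}
An allocation $A$ \emph{passes} the test if
\begin{align}
&\Big|\frac{|A_h\cap T^\pm|}{w_h}-|T^\pm|\Big|\le\frac K{100}\quad\text{for $h\in\{i,j\}$ and both signs, and}\label{eq:P1}\\
&\frac{u(A_j)}{w_j}-\frac{u(A_i)}{w_i}\le\frac{K\tau}2.\label{eq:P2}
\end{align}

\begin{lemma}\label{lem:tests}
An allocation that passes all tests is WEF$(5c)$T on every interval. For equal entitlements, it is EF$(5c)$ on every interval.
\end{lemma}
\begin{proof}
Fix a test. On $T^\pm$ we have $u=\pm\tau$, so by \eqref{eq:P1} the items of $T$ contribute at least $-0.04K\tau$ to the left side of \eqref{eq:P2}. On $J\setminus T$ we have $u=v_i$. Hence $\envy_{i,j}(J\setminus T)\le0.54K\tau$. If $T\ne J$, then $|T|=K$. So it suffices to make $\envy_{i,j}(T)$ nonpositive, and at most $-0.98K\tau$ when $|T|=K$.

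Call the items of $A_j\cap T^+$ and $A_i\cap T^-$ \emph{harmful}. For $h\in\{i,j\}$, let $P_h$ and $Q_h$ be the sums of $|v_i(g)|$ over the harmful and the other items of $A_h\cap T$, respectively. Then
\[ \envy_{i,j}(T)=\frac{P_i-Q_i}{w_i}+\frac{P_j-Q_j}{w_j}. \]
Transferring a harmful item $g$ lowers this by $|v_i(g)|(1/w_i+1/w_j)$.

Write $\{i,j\}=\{\ell,h\}$ with $w_\ell\le w_h$. We have $Kw_\ell\le c+1\le1.01c$. By \eqref{eq:P1}, $|A_\ell\cap T|\le1.02Kw_\ell\le2c$ and $|A_h\cap T|\le1.02Kw_h$. Transfer all harmful items of $\ell$. This lowers the envy by at least $P_\ell/w_\ell$.

Next, transfer the $3c$ harmful items of $h$ with the largest $|v_i(g)|$, or all of them if there are fewer. This lowers the envy by at least $2P_h/w_h$. Indeed, if all are transferred, we use $1/w_i+1/w_j\ge2/w_h$. Otherwise, the transferred items carry at least a fraction $3c/(1.02Kw_h)\ge2w_\ell/w_h$ of $P_h$, and we use $1/w_i+1/w_j\ge1/w_\ell$.

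The envy on $T$ is now at most $-(P_h+Q_h)/w_h\le-\tau|A_h\cap T|/w_h$, which is small enough by \eqref{eq:P1}.

For equal entitlements, delete all harmful items instead. There are at most $4c$ of them. The envy on $T$ becomes at most $-\tau(|A_i\cap T^+|+|A_j\cap T^-|)/w_i$, which is again small enough by \eqref{eq:P1}.
\end{proof}

Both of our methods choose vectors $y_{j,g}$ and a fractional allocation $x^*$ such that
\begin{equation}\label{eq:near}
|x^*_{j,g}/w_j-1|\le1/1000\quad\text{for all }j,g.
\end{equation}
They then round as in Algorithm~\ref{alg}.

\begin{algorithm}[htb]
\caption{One attempt to find an allocation that passes all tests.}
\label{alg}
\begin{algorithmic}[1]
\If{$\rho>n$}
\State Choose $x^*$ and $y_{j,g}$ as in Section~\ref{sec:large}.
\Else
\State Choose $x^*$ by \eqref{eq:tilt}, and choose $y_{j,g}$ by Lemma~\ref{lem:decomp}.
\EndIf
\State Find a fractional allocation $x$ with dyadic entries and $|x_{j,g}-x^*_{j,g}|\le w_j/(1000m)$.
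\State \Return an allocation $A$ sampled from $x$ and $(y_{j,g})$ by Lemma~\ref{lem:round}.
\end{algorithmic}
\end{algorithm}

For each test and each $h\in\{i,j\}$, we apply Lemma~\ref{lem:round} three times with $\lambda=3L$. Two applications are to the indicators of $T^+$ and $T^-$, with $a=0$. The third is to $u$, with a decomposition given below that depends only on the instance. Call the rounding \emph{successful} if all these bounds hold. There are at most $(mn)^2$ tests, so this has probability at least $1-24(mn)^2e^{-3L}\ge1/2$.

A successful rounding satisfies \eqref{eq:P1}. Indeed, $|x_{h,g}/w_h-1|\le1/500$, so the left side of \eqref{eq:P1} is at most
\[ \frac K{500}+\frac{O(\sqrt{Lw_hK}+L)}{w_h}=\frac K{500}+O\big(K\sqrt{L/c}\big)\le\frac K{100}. \]
It remains to establish \eqref{eq:P2}. For this, note that $\ip u{x_h}/w_h$ and $\ip u{x^*_h}/w_h$ differ by at most $\tau/1000$.

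\subsection{Algorithm for a Large Entitlement Ratio}\label{sec:large}

When $\rho>n$, we can afford to balance every bundle for every agent. Let $x^*_{j,g}=w_j$. The vectors have a coordinate $(i,I,s)$ for every agent $i$, dyadic interval $I$, and integer $s\in\{\lceil\log_2|v_i(g')|\rceil:g'\in M\}$. In this coordinate, $y_{j,g}$ equals $v_i(g)/2^s$ if $g\in I$ and $|v_i(g)|\le2^s$, and equals $0$ otherwise. Summing a geometric series over $s$ gives $\|y_{j,g}\|^2\le2nL$.

\begin{lemma}\label{lem:large}
If $\rho>n$, then a successful rounding satisfies \eqref{eq:P2} for every test.
\end{lemma}
\begin{proof}
Let $s=\lceil\log_2\tau\rceil$, and partition $J$ into at most $2L$ dyadic intervals $I$. Let $a$ equal $2^s$ on the corresponding coordinates $(i,I,s)$ and $0$ elsewhere. Then $\|a\|=O(\tau\sqrt L)$. The remainder $b(g)=u(g)-\ip a{y_{h,g}}$ vanishes outside $T$, and $\|b\|_\infty\le\tau$. So for $h\in\{i,j\}$,
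\[ \frac{|u(A_h)-\ip u{x_h}|}{w_h}=\frac{O(\sqrt nL^{3/2}\tau+\sqrt{Lw_hK}\,\tau)}{w_h}=O\Big(\frac{\sqrt nL^{3/2}}c+\sqrt{\frac Lc}\Big)K\tau\le\frac{K\tau}{10}. \]
Since $\ip u{x^*_j}/w_j=\ip u{x_i^*}/w_i$, inequality \eqref{eq:P2} follows.
\end{proof}

\subsection{A Scoring Rule for Intervals}

Let $R$ be the largest integer with $2^R\le c/\max_hw_h$. Since $100\le c<m$, we have $1\le R\le L-1$. For every test and every agent $h$,
\begin{equation}\label{eq:R}
2^R\le K\qquad\text{and}\qquad\frac1{2^Rw_h}\le\frac{2\rho}c.
\end{equation}

Define a graph whose vertices are the pairs $(I,r)$, where $I$ is a dyadic interval and $0\le r\le R$. Join $(I,r)$ to $(I',r)$ if $I'$ is the parent of $I$, and join $(I,r)$ to $(I,r+1)$ if $r<R$. Both edges are directed away from $(I,r)$ and have \emph{capacity} $\kappa_e=2^r$. The edges incident to $(I,r)$, in either direction, have total capacity at most $5\cdot2^r$.

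A \emph{profile} is a real function $f$ on the vertices. For an edge $e$, let $f_e\in\R^2$ be the pair of values of $f$ at its endpoints. For a family $\theta=(\theta_e)$ of nonnegative unit vectors in $\R^2$, define
\begin{align*}
\Phi(f)&=\sum_{(I,r)}5(R-r)2^rf(I,r)+\sum_e\kappa_e\|f_e\|,\\
\Phi_\theta(f)&=\sum_{(I,r)}5(R-r)2^rf(I,r)+\sum_e\kappa_e\ip{\theta_e}{f_e}.
\end{align*}
Then $\Phi_\theta\le\Phi$. The function $\Phi_\theta$ is linear. The coefficient of $f(I,r)$ in it is $2^r\omega_\theta(I,r)$, where
\begin{equation}\label{eq:omega}
5(R-r)\le\omega_\theta(I,r)\le5(R-r+1).
\end{equation}
In particular, $\omega_\theta(I,r)$ is nonnegative and nonincreasing in $r$ for every $\theta$. This is the purpose of the first sum.

List the items of $I$ in agent $j$'s order. The \emph{band} $B_j(I,r)$ consists of the items in positions $2^r,\dots,2^{r+1}-1$, as far as these positions exist. For $u\in\R^m$, define the profile
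\[ u^j(I,r)=2^{-r}\sum_{g\in B_j(I,r)}\sigma_j(g)u(g). \]
Let $u^*$ be defined in the same way, using the order and signs of $u$ itself. That is, $u^*(I,r)$ is $2^{-r}$ times the sum of the entries in positions $2^r,\dots,2^{r+1}-1$ when $(|u(g)|)_{g\in I}$ is sorted in decreasing order.

Let $p_j=(v_j)^j\ge0$ be agent $j$'s profile of her own valuation. Let $\theta^j_e$ be the unit vector in the direction of $(p_j)_e$, or $(1,0)$ if $(p_j)_e=0$. Her \emph{score vector} $z_j\in\R^m$ is defined by
\[ \ip u{z_j}=\Phi_{\theta^j}(u^j)\quad\text{for all }u\in\R^m. \]
Each item lies in at most $L$ bands of $j$, so $\|z_j\|_\infty\le5L^2$ by \eqref{eq:omega}. Set $\eps=1/(10^4L^2)$ and
\begin{equation}\label{eq:tilt}
x^*_{j,g}=w_j\Big(1+\eps z_j(g)-\eps\sum_hw_hz_h(g)\Big).
\end{equation}
This is a fractional allocation satisfying \eqref{eq:near}. Define the \emph{regret} $\Gamma_j(u)=\Phi(u^*)-\ip u{z_j}$. Then
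\begin{equation}\label{eq:surplus}
\frac{\ip u{x_j^*}}{w_j}-\frac{\ip u{x_i^*}}{w_i}=\eps\,\Gamma_i(u)-\eps\,\Gamma_j(u).
\end{equation}

We first show that regret is nonnegative, and that it controls how far $u$ is from being locally proportional to $v_j$.

\begin{lemma}\label{lem:regret}
Let $\tau>0$ and $\|u\|_\infty\le\tau$. For every agent $j$,
\[ \sum_e\kappa_e\dist(u^j_e,\R\theta^j_e)^2\le3\tau\,\Gamma_j(u). \]
\end{lemma}
\begin{proof}
Let $f(I,r)=2^{-r}\sum_{g\in B_j(I,r)}|u(g)|$. Since $|u^j|\le f$, we have $\Phi(u^j)\le\Phi(f)$. Since $f\ge0$, there is a $\theta$ with $\Phi(f)=\Phi_\theta(f)$.

The contribution of an interval $I$ to $\Phi_\theta(f)$ is a weighted sum of the numbers $|u(g)|$, $g\in I$, taken in $j$'s order. By \eqref{eq:omega}, the weights are nonincreasing in the position; they are zero from position $2^{R+1}$ on. Sorting the numbers in decreasing order cannot lower this sum. Hence
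\[ \Phi(u^j)\le\Phi_\theta(f)\le\Phi_\theta(u^*)\le\Phi(u^*), \]
and so
\[ \Gamma_j(u)\ge\Phi(u^j)-\Phi_{\theta^j}(u^j)=\sum_e\kappa_e\big(\|u_e^j\|-\ip{\theta^j_e}{u^j_e}\big). \]
For a unit vector $\vartheta$ and any $q\in\R^2$, we have $\dist(q,\R\vartheta)^2=\|q\|^2-\ip\vartheta q^2\le2\|q\|(\|q\|-\ip\vartheta q)$. The lemma follows since $2\|u^j_e\|\le2\sqrt2\,\tau\le3\tau$.
\end{proof}

Next, an agent's regret for her own valuation stays small when that valuation is restricted to an interval and capped. The bound does not depend on the length of the interval or on how large the capped items were.

\begin{lemma}\label{lem:own}
For every test $(i,j,J)$, its capped valuation satisfies $\Gamma_i(u)\le100LK\tau$.
\end{lemma}
\begin{proof}
We bound the two terms of
\[ \Gamma_i(u)=\big(\Phi(u^*)-\Phi(u^i)\big)+\sum_e\kappa_e\big(\|u^i_e\|-\ip{\theta^i_e}{u^i_e}\big). \]
Both $u^i$ and $u^*$ take values in $[0,\tau]$. Call a dyadic interval \emph{crossing} if it meets both $J$ and $M\setminus J$. There are at most $2L$ crossing intervals.

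If $I$ is not crossing, then $\sigma_i(g)u(g)=|u(g)|$ is nonincreasing along $i$'s order on $I$. So $u^i(I,r)=u^*(I,r)$ for all $r$. Changing a profile by at most $\tau$ at $(I,r)$ changes $\Phi$ by at most $5(R-r+1)2^r\tau$. These bounds sum over $r$ to at most $20\cdot2^R\tau$. By \eqref{eq:R}, the first term is at most $40LK\tau$.

Call a vertex $(I,r)$ \emph{bad} if $I$ is crossing or $2^r\le|T\cap I|$. Consider an edge $e$ with no bad endpoint. Its two intervals are equal or nested, so they are both disjoint from $J$ or both inside $J$. In the first case, $u^i_e=0$. In the second case, the items of $T$ come first in $i$'s order on each interval, so both bands avoid $T$ and $u^i_e=(p_i)_e$. In either case, $e$ contributes $0$ to the second term.

Every other edge contributes at most $\sqrt2\,\tau\kappa_e$. The edges incident to bad vertices have total capacity at most
\[ 2L\cdot10\cdot2^R+\sum_I10|T\cap I|\le30LK. \]
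So the second term is at most $43LK\tau$.
\end{proof}

\subsection{Algorithm for a Small Entitlement Ratio}

We now choose the vectors $y_{j,g}$. They use no valuation other than $v_j$. Still, balancing them controls the rounding error of every valuation in terms of its regret.

\begin{lemma}\label{lem:decomp}
For each agent $j$, one can compute in polynomial time vectors $y_{j,g}$ with $\|y_{j,g}\|^2\le L$ and the following property. For $\tau>0$, every $u\in\R^m$ with $\|u\|_\infty\le\tau$ can be written as $u(g)=\ip a{y_{j,g}}+b(g)$, where
\[ \|a\|^2\le\frac{6\tau\Gamma_j(u)}{2^R}+\tau^2,\qquad\|b\|^2\le96L\tau\Gamma_j(u)+2^{R+1}\tau^2,\qquad\|b\|_\infty\le2\tau. \]
\end{lemma}
\begin{proof}
Write $p=p_j$ and $\Gamma=\Gamma_j(u)$. We route each item along a path in the graph and telescope along that path.

\textbf{Paths.}
If $g$ has position $s$ in $j$'s order on the dyadic interval $I$, let
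\[ r(g,I)=\min\big(R,\max(0,\lfloor\log_2s\rfloor-1)\big). \]
This is nondecreasing as $I$ grows, and it has two further properties.
\begin{enumerate}
\item[(a)] If $r\le r(g,I)$, then $B_j(I,r)$ has exactly $2^r$ items, and none of them comes after $g$. So $p(I,r)\ge|v_j(g)|>0$.
\item[(b)] If $r<R$, then fewer than $2^{r+2}$ items $g\in I$ have $r(g,I)\le r$.
\end{enumerate}
The path of $g$ starts at $(\{g\},0)$. From $(I,r(g,I))$ it moves to $(I',r(g,I))$, where $I'$ is the parent of $I$. It then increases the second coordinate until it reaches $(I',r(g,I'))$. The path ends at $(M,r(g,M))$ and has at most $2L$ edges. By (a), $p(\nu)\ge|v_j(g)|$ at each of its vertices $\nu$.

Call an edge \emph{high} if $\kappa_e=2^R$, and \emph{low} otherwise. On each path, all low edges precede all high edges. A low edge $e$ lies on at most $8\kappa_e$ paths. Indeed, an item that uses the edge from $(I,r)$ to the parent interval has $r(g,I)=r$. An item that uses the edge from $(I,r)$ to $(I,r+1)$ has $r(g,I_0)\le r$ for one of the two children $I_0$ of $I$. In both cases, (b) gives the bound.

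\textbf{Telescoping.}
For a vertex $\nu$ on some path, let $\beta(\nu)=u^j(\nu)/p(\nu)$. For an edge $e=(\nu,\nu')$ on some path, let
\[ \pi_e=\min(p(\nu),p(\nu')),\qquad\Delta_e=\pi_e\big(\beta(\nu)-\beta(\nu')\big). \]
Set $\Delta_e=0$ for all other edges. On an edge of a path,
\[ |\Delta_e|=\frac{|u^j(\nu)p(\nu')-u^j(\nu')p(\nu)|}{\max(p(\nu),p(\nu'))}\le\sqrt2\,\dist(u^j_e,\R\theta^j_e). \]
So Lemma~\ref{lem:regret} gives
\begin{equation}\label{eq:energy}
\sum_e\kappa_e\Delta_e^2\le6\tau\Gamma.
\end{equation}
We have $u(g)=v_j(g)\beta(\{g\},0)$. Hence
\begin{equation}\label{eq:tele}
u(g)=\sum_{e\text{ on the path of }g}\Delta_e\frac{v_j(g)}{\pi_e}+v_j(g)\,\beta(M,r(g,M)),
\end{equation}
and each factor $v_j(g)/\pi_e$ lies in $[-1,1]$.

\textbf{The vectors.}
Use one coordinate for each high edge, and one extra coordinate. The vector $y_{j,g}$ has entry $v_j(g)/\pi_e$ for each high edge $e$ on the path of $g$. If this path ends at $(M,R)$, its extra entry is $v_j(g)/p(M,R)$. All other entries are zero. These vectors do not depend on $u$. Each has at most $L$ nonzero entries, all in $[-1,1]$.

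Let $a$ have entry $\Delta_e$ for each high edge $e$, and extra entry $u^j(M,R)$. The bound on $\|a\|^2$ follows from \eqref{eq:energy}. Let $b(g)=u(g)-\ip a{y_{j,g}}$.

If the path of $g$ does not end at $(M,R)$, then $y_{j,g}=0$ and $|b(g)|\le\tau$. By (b), there are fewer than $2^{R+1}$ such items.

For any other item, $b(g)$ is the sum of the terms of \eqref{eq:tele} that belong to low edges. This sum equals $u(g)-v_j(g)\beta(\nu)$, where $\nu$ is the first vertex of the path with second coordinate $R$. So $|b(g)|\le2\tau$. By the Cauchy--Schwarz inequality, $b(g)^2\le2L\sum_e\Delta_e^2$, where $e$ ranges over the low edges of the path. Summing over these items and using \eqref{eq:energy}, we get at most $2L\sum_e8\kappa_e\Delta_e^2\le96L\tau\Gamma$.
\end{proof}

\begin{lemma}\label{lem:small}
If $\rho\le n$, then a successful rounding satisfies \eqref{eq:P2} for every test.
\end{lemma}
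\begin{proof}
Fix a test and $h\in\{i,j\}$, and write $\Gamma_h=\Gamma_h(u)$. We use the decomposition of Lemma~\ref{lem:decomp} for agent $h$. Since $x_{h,g}\le2w_h$, the bound of Lemma~\ref{lem:round} is
\begin{align*}
|u(A_h)-\ip u{x_h}|&=O\big(L\|a\|+\sqrt{Lw_h}\,\|b\|+L\tau\big)\\
&=O\Big(L\sqrt{\tau\Gamma_h/2^R}+L\sqrt{w_h\tau\Gamma_h}+\tau\sqrt{Lw_h2^R}+L\tau\Big).
\end{align*}
Divide by $w_h$, and use \eqref{eq:R} and $1/w_h\le K/c$. We get
\[ \frac{|u(A_h)-\ip u{x_h}|}{w_h}=O\bigg(L\Big(\frac{\sqrt\rho}c+\frac1{\sqrt c}\Big)\sqrt{K\tau\Gamma_h}+K\tau\sqrt{\frac Lc}\bigg). \]
By \eqref{eq:c}, this is $O(C^{-1/2})\cdot(\sqrt{K\tau\Gamma_h}/L+K\tau)$. Also, $\sqrt{K\tau\Gamma_h}/L\le\Gamma_h/L^2+K\tau$. So for a large enough absolute constant $C$,
\[ \frac{|u(A_h)-\ip u{x_h}|}{w_h}\le\eps\Gamma_h+\frac{K\tau}{10}. \]
Add these errors for $h=i$ and $h=j$ to \eqref{eq:surplus}, along with the errors from replacing $x^*$ by $x$. The terms in $\Gamma_j$ cancel, leaving
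\[ \frac{u(A_j)}{w_j}-\frac{u(A_i)}{w_i}\le2\eps\Gamma_i+\frac{K\tau}5+\frac\tau{500}. \]
By Lemma~\ref{lem:own}, $\eps\Gamma_i\le K\tau/100$. This proves \eqref{eq:P2}.
\end{proof}

\begin{theorem}\label{thm:main}
Every instance with additive valuations of arbitrary signs and positive entitlements has an allocation that is WEF$k$T on every interval, where
\[ k=O\Big(\log^4(mn)+\sqrt{\min(n,\rho)}\,\log^2(mn)\Big). \]
For equal entitlements, there is an allocation that is EF$k$ on every interval with $k=O(\log^4(mn))$. A randomized algorithm finds such allocations in expected polynomial time.
\end{theorem}
\begin{proof}
The rounding in Algorithm~\ref{alg} is successful with probability at least $1/2$. It then satisfies \eqref{eq:P1}, and it satisfies \eqref{eq:P2} by Lemma~\ref{lem:large} or Lemma~\ref{lem:small}. We check all tests and repeat until they are passed. Lemma~\ref{lem:tests} gives the fairness guarantee.

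The graph and the vectors have polynomial size. The square roots in $z_j$, and the entries of $x$, are needed only to polynomially many bits. Hence each attempt takes polynomial time.
\end{proof}

A family of sets is \emph{laminar} if any two of its members are disjoint or nested.

\begin{corollary}
The guarantees of Theorem~\ref{thm:main} can be achieved simultaneously on all members of any given laminar family of sets of items.
\end{corollary}
\begin{proof}
Order the items by a depth-first traversal of the family. Every member becomes an interval.
\end{proof}

\section{Impossibility Results}\label{sec:lower}

In this section, all items are goods, and they are partitioned into categories $M_1,\dots,M_d$. Call an allocation \emph{$k$-fair} if it is WEF$k$T on each category and on $M$. When the categories are listed one after another, this is weaker than WEF$k$T on every interval. We no longer normalize the entitlements, and we write $W=\sum_jw_j$.

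\subsection{Hard Examples for Unequal Entitlements}

Fairness within a category leaves agents with large entitlements almost no room to trade. So they cannot build up a surplus that would hide the rounding error in a small agent's bundle.

\begin{theorem}\label{thm:lower}
For all $n\ge6$ and $\rho\ge2$, there is an instance with $n$ agents, entitlement ratio at most $\rho$, at most $n^3$ goods, and values in $\{1,3\}$, in which every $k$-fair allocation has $k\ge\sqrt{\min(n,\rho)}/64$.
\end{theorem}
\begin{proof}
Let $d$ be the largest power of two that is at most $\min(\rho,(n-2)/2)$. Then $d\ge2$ and $d\ge\min(n,\rho)/6$. Let $\mathcal H\subseteq\{\pm1\}^d$ consist of the rows of a $d\times d$ Hadamard matrix and their negatives.

Agents $1$ and $2$ have entitlement $1$. All other agents have entitlement $d$. Thus $W=(n-2)d+2$ is even and at least $nd/2$. Each of the $d$ categories has $W/2$ goods. For each $s\in\mathcal H$, a distinct agent $h_s\notin\{1,2\}$ values every good of $M_t$ at $2+s_t$. The remaining agents value every good at $1$.

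Let $A$ be $k$-fair, and define $\delta_j\in\R^d$ by $\delta_j(t)=|A_j\cap M_t|/w_j-1/2$. Then $\sum_jw_j\delta_j=0$. Applying \eqref{eq:additive} to $M_t$ gives $|\delta_i(t)-\delta_j(t)|\le k(1/w_i+1/w_j)$. So for $h=h_s$,
\[ |\delta_h(t)|\le\sum_j\frac{w_j}W|\delta_h(t)-\delta_j(t)|\le\frac kd+\frac{kn}W\le\frac{3k}d. \]
Applying \eqref{eq:additive} to $M$, for agents $1$ and $h$ in both directions, gives
\[ \ip{\mathbf 1}{\delta_h-\delta_1}\le2k,\qquad\ip{2\cdot\mathbf 1+s}{\delta_1-\delta_h}\le6k. \]
Adding twice the first inequality to the second yields $\ip s{\delta_1-\delta_h}\le10k$. Hence $\ip s{\delta_1}\le13k$ for all $s\in\mathcal H$.

Every coordinate of $\delta_1$ lies in $\mathbb Z+1/2$, so $\|\delta_1\|\ge\sqrt d/2$. The rows of a Hadamard matrix are orthogonal and have norm $\sqrt d$, so some $s\in\mathcal H$ has $\ip s{\delta_1}\ge\|\delta_1\|$. Therefore $k\ge\sqrt d/26$.
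\end{proof}

For even $d$, the same construction with $\mathcal H=\{\pm1\}^d$ and $n=2^d+2$ gives $13k\ge\|\delta_1\|_1\ge d/2$. So as a function of the number of categories alone, the bound $k\le d$ from independent allocation is optimal up to a constant factor.

\subsection{Hard Examples for Nearly Equal Entitlements}

Suppose the goods within each category are identical. For equal entitlements, Biswas and Barman \cite{bb} give an EF1 allocation that splits each category as evenly as possible, and this allocation is $1$-fair. Arbitrarily small differences in entitlements rule out every constant.

\begin{theorem}\label{thm:near}
For every integer $k\ge1$ and every $\eps>0$, there is an instance with $\rho\le1+\eps$ and identical goods within each category that has no $k$-fair allocation.
\end{theorem}
\begin{proof}
Let $Q=32k$ and $d=1025k^2$, and let $P\ge\max(8k,1/\eps)$ be an integer. There is an agent for each $(\alpha,\theta)\in[Q]^d\times\{0,1\}^d$. She values each good of $M_t$ at $\alpha_t$, and her entitlement is
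\[ 1+\frac1{2P}\sum_{l=1}^d\theta_l4^{-l}\in\Big[1,1+\frac1{6P}\Big]. \]
Category $M_t$ has $4^tPW$ goods. This is an integer because $8$ divides $Q$.

Suppose $A$ is $k$-fair, and let $\delta_j(t)=|A_j\cap M_t|/w_j-4^tP$. Again $\sum_jw_j\delta_j=0$, so \eqref{eq:additive} on $M_t$ gives $|\delta_j(t)|\le2k$. Hence $|w_j\delta_j(t)-\delta_j(t)|\le1/24$. For $j=(\alpha,\theta)$, the fractional part of $-w_j\delta_j(t)$ is that of $4^tPw_j$, which lies in $\theta_t/2+[0,1/6]$. Therefore
\begin{equation}\label{eq:sep}
|\delta_{\alpha,\theta}(t)-\delta_{\alpha,\theta'}(t)|\ge\frac13-\frac1{12}=\frac14\quad\text{whenever }\theta_t\ne\theta'_t.
\end{equation}

Let $s\in\{\pm1\}^d$ be uniformly random. We claim that \eqref{eq:sep} implies $\E_s\max_\theta\ip s{\delta_{\alpha,\theta}}\ge d/8$, by induction on $d$. Fix $s_1,\dots,s_{d-1}$. Among the vectors with $\theta_d=0$, choose one that maximizes the inner product on the first $d-1$ coordinates. Do the same for $\theta_d=1$. Of these two vectors, use the one with the larger last coordinate if $s_d=1$, and the other if $s_d=-1$. On average over $s_d$, this gives the mean of the two maxima plus at least $1/8$. The claim follows.

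Let $\varphi(q)=\max_j\ip q{\delta_j}$. By \eqref{eq:additive} on $M$, we have $\ip\alpha{\delta_{\alpha,\theta}}\ge\varphi(\alpha)-2kQ$ for every $\theta$. So for every $\alpha$,
\[ \E_s\varphi(\alpha+s)\ge\varphi(\alpha)-2kQ+d/8. \]
Now let $\alpha$ be uniform on $[Q]^d$. Let $\alpha'$ be obtained from $\alpha+s$ by moving each coordinate to the nearest point of $[Q]$. Then $\alpha'$ is also uniform on $[Q]^d$, and $\E\|\alpha+s-\alpha'\|_1=d/Q$. Since $\varphi$ is $2k$-Lipschitz in the $\ell_1$ norm, $\E\varphi(\alpha+s)\le\E\varphi(\alpha)+2kd/Q$. Thus $d/8-64k^2\le d/16$, which contradicts the choice of $d$.
\end{proof}

\subsection{Impossibility for Ordinal Algorithms}

Following Garg and Sharma \cite{gs}, call two valuations \emph{ordinally compatible} if they rank the single items in the same way and agree on their signs. A deterministic ordinal algorithm gives the same output when valuations are replaced by ordinally compatible ones. Such algorithms cannot achieve a polylogarithmic bound.

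\begin{theorem}\label{thm:ordinal}
For every $n\ge1024$, there is an instance with $n$ equally entitled agents and at most $n^3$ goods with the following property. If one allocation is $k$-fair for all ordinally compatible choices of the valuations, then $k=\Omega(\sqrt n)$.
\end{theorem}
\begin{proof}
Let $d=\lfloor n/1024\rfloor$. There are $s_1,\dots,s_n\in\{\pm1\}^d$ such that
\begin{equation}\label{eq:embed}
\frac1n\sum_i\max(0,\ip{s_i}z)\ge\frac{\|z\|}8\quad\text{for all }z\in\R^d.
\end{equation}
To see this standard fact, choose the $s_i$ independently and uniformly. For a unit vector $z$, Khintchine's inequality shows that the left side has mean at least $1/4$. By symmetrization and contraction \cite{lt}, its largest deviation from the mean over all unit vectors has expectation at most $4\sqrt{d/n}\le1/8$.

Let $q=\lfloor n/2\rfloor$. Category $M_t$ consists of the goods $(t,l)$ for $l\in[nd+q]$. Let $o_{i,t}=q$ if $s_i(t)=1$, and $o_{i,t}=0$ otherwise. Agent $i$ values $(t,l)$ by a positive, strictly decreasing function of $l-o_{i,t}$.

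Suppose $A$ is $k$-fair for all such valuations. The indicator of $\{(t,l):l-o_{i,t}\le r\}$ is a limit of them, so it too satisfies \eqref{eq:additive}. Let $D_{j,t}(l)$ be the number of goods among $(t,1),\dots,(t,l)$ held by $j$, minus $l/n$. Then $\sum_jD_{j,t}(l)=0$, and fairness on $M_t$ gives $|D_{j,t}(l)|\le2k$. For $r\in[nd]$, let
\[ X_{i,j}(r)=\sum_tD_{j,t}(r+o_{i,t}),\qquad Y_i(r)=X_{i,i}(r)+2k. \]
Fairness on $M$ gives $X_{i,j}(r)\le Y_i(r)$ for all $j$. Since $\sum_jX_{i,j}(r)=0$, we have $Y_i(r)\ge0$. Telescoping in $r$,
\[ \sum_{r,i}X_{i,i}(r)=\sum_{i,t}\sum_r\big(D_{i,t}(r+o_{i,t})-D_{i,t}(r)\big)\le nd\cdot2q\cdot2k\le2kn^2d. \]
So we can fix an $r$ with $\frac1n\sum_iY_i(r)\le4k$.

Write $X_{i,j}(r)=\mu_j+\ip{s_i}{\zeta_j}/2$, where
\[ \mu_j=\frac12\sum_t\big(D_{j,t}(r+q)+D_{j,t}(r)\big),\qquad\zeta_j(t)=D_{j,t}(r+q)-D_{j,t}(r). \]
Since $\sum_j\mu_j=0$, some $j$ has $\mu_j\ge0$. For this $j$, we have $\max(0,\ip{s_i}{\zeta_j})\le2Y_i(r)$ for all $i$. Then \eqref{eq:embed} gives $\|\zeta_j\|\le64k$. But each coordinate of $\zeta_j$ lies in $\mathbb Z-q/n$, so $\|\zeta_j\|\ge\sqrt d/3$.
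\end{proof}

\section{Conclusion and Open Problems}

For additive mixed manna, weighted envy-freeness on all intervals costs $\sqrt{\min(n,\rho)}$ transfers in the worst case, up to factors polylogarithmic in $mn$. The same is true if fairness is required only on disjoint categories and their union. When entitlements are comparable, the cost is polylogarithmic, and no deterministic ordinal algorithm achieves this.

We do not know the right logarithmic factors, or whether the dependence on $m$ can be removed from Theorem~\ref{thm:main}. For exactly equal entitlements, our lower bounds leave open whether a constant number of items suffices on all intervals. Finally, the proof of Theorem~\ref{thm:lower} uses fairness within each category, so the dependence on $\rho$ may be smaller if only prefixes are required to be fair.

\end{document}
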